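\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\def\beginproof{\noindent{\bf Proof:}~ }
\def\endproof{\hfill\rule{1.5mm}{1.5mm}\par\medskip}

\title{A short proof of quasi-optimality for randomized Frobenius norm projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Zahm and Nouy that a preconditioner fitted in a randomly sketched Frobenius norm is quasi-optimal with high probability. Rademacher matrices and subsampled randomized Hadamard matrices are handled by the same scalar estimate, to which the Hadamard case is reduced by Jensen's inequality. One random test matrix then extends this estimate to a whole subspace. The proof uses no net and quotes no concentration theorem. It covers the full range of parameters of the original statement, with a number of samples which is smaller and does not depend on the size of the matrix.
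\end{abstract}

\section{Introduction}

Consider a family of linear systems
\begin{equation*}
 A(\xi)u(\xi)=b(\xi),\qquad \xi\in\Xi,
\end{equation*}
with matrices $A(\xi)\in\Rbb^{n\times n}$ of large size. Zahm and Nouy \cite{ZN} look for a preconditioner in the space $Y_m$ spanned by $m$ inverses $A(\xi_1)^{-1},\hdots,A(\xi_m)^{-1}$. Since minimizing $\|I-PA(\xi)\|_F$ over $Y_m$ is too expensive, they draw a random matrix $V\in\Rbb^{n\times K}$ with few columns and take
\begin{equation}\label{eq:sketched}
 P_m(\xi)\in\underset{P\in Y_m}{\mathrm{argmin}}~\|(I-PA(\xi))V\|_F .
\end{equation}
Their main theorem \cite[Proposition 2.5]{ZN} gives explicit values of $K$ for which
\begin{equation}\label{eq:quasi}
 \|I-P_m(\xi)A(\xi)\|_F\le \kappa\min_{P\in Y_m}\|I-PA(\xi)\|_F
\end{equation}
holds with a prescribed constant $\kappa>1$ and a prescribed probability. The matrix $V$ is either a rescaled Rademacher matrix or a partial subsampled randomized Hadamard transform (P-SRHT). The exact statement is Corollary \ref{cor:ZN} below.

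The usual proof starts from the concentration of $\|BV\|_F$ for a fixed matrix $B$, which is established separately for the two distributions. For Rademacher matrices it is deduced in \cite{AT}, and more directly in \cite{RA}, from estimates of Achlioptas \cite{Ach}. For the Hadamard transform \cite{AC}, one first bounds all the transformed coordinates, by the concentration of convex functions on the cube and a union bound, and then applies a Chernoff bound for sampling without replacement \cite{Tropp,BG}. A net then extends the result to a subspace of matrices. This step of \cite{ZN} can be shortened with \cite[Lemmas 5.2 and 5.4]{Ver}. More recently, Balabanov, Nouy and Pasco \cite{BNP} have derived embeddings of matrix subspaces from embedding theorems for vectors, such as those of \cite{BN,CNW}, which then carry the probabilistic work.

In this paper, we replace the union bounds over the coordinates and over the net by two averages. First, whatever the random signs of a P-SRHT are, a column $v$ of $\sqrt K\,V$ gives an unbiased estimate $\|Bv\|^2$ of $\|B\|_F^2$. This estimate can therefore serve as a probability density, and Jensen's inequality for that density reduces the Hadamard case to the computation made for Rademacher matrices. Second, a quadratic form of large norm is large on a whole ball around an extreme eigenvector, so that it can be detected at a single random point. Random test vectors for extreme eigenvalues go back at least to Dixon \cite{Dixon}, and averaging in place of a net is the principle of the PAC-Bayesian method of Catoni and co-authors, applied to random matrices in \cite{Oli,Zhi}.

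Section \ref{sec:proof} contains the complete proof. Section \ref{sec:comments} compares it with earlier arguments and gives the origin of its ingredients.

\section{Quasi-optimality of the randomized projection}\label{sec:proof}

We write $\langle B,B'\rangle_F=\mathrm{trace}(B^TB')$, and $\|\cdot\|$ for Euclidean and operator norms. Let $V=K^{-1/2}(v_1,\hdots,v_K)$ have one of the following distributions.
\begin{itemize}
 \item[(a)] \emph{Rescaled Rademacher.} The $v_k$ are independent and uniform on $\{\pm1\}^n$.
 \item[(b)] \emph{P-SRHT.} Let $s=2^{\lceil\log_2 n\rceil}$ and $K\le s$. Let $h_1,\hdots,h_s\in\{\pm1\}^n$ be the rows of a Hadamard matrix of size $s$, restricted to their first $n$ entries and written as columns, so that $\sum_j h_jh_j^T=sI$. Then $v_k=Dh_{j_k}$, where $D$ is a diagonal matrix of independent uniform signs, and $j_1,\hdots,j_K$ are drawn uniformly without replacement from $\{1,\hdots,s\}$, independently of $D$.
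\end{itemize}
In both cases, each $v_k$ is uniform on $\{\pm1\}^n$.

\subsection{Estimation of the norm of one matrix}

\begin{definition}
 Let $\beta>0$. A random variable $X\ge0$ is \emph{$\beta$-regular} if
 \begin{equation*}
  \Ebb(X)=1\quad\text{and}\quad \Ebb(Xe^{tX})\le(1-\beta t)^{-1}\quad\text{for } 0\le t<1/\beta .
 \end{equation*}
\end{definition}

The next two lemmas are classical computations, adapted to this definition.

\begin{lemma}\label{lem:moments}
 If $v$ is uniform on $\{\pm1\}^n$ and $\|B\|_F=1$, then $X=\|Bv\|^2$ is $3$-regular.
\end{lemma}

\beginproof
Normalizing the nonzero rows of $B$ shows that $X$ is a convex combination of variables $(x^Tv)^2$ with $\|x\|=1$. In particular $\Ebb(X)=1$. In the expansion of $\Ebb((x^Tv)^{2p+2})$, only monomials with even exponents remain, and they can only increase if $v$ is replaced by a standard Gaussian vector. By convexity, for all integers $p\ge0$,
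\begin{equation*}
 \Ebb(X^{p+1})\le 1\cdot3\cdot5\cdots(2p+1)\le 3^p\,p!\,.
\end{equation*}
Multiply by $t^p/p!$ and sum over $p$.
\endproof

\begin{lemma}\label{lem:tails}
 Let $X_1,\hdots,X_K$ be copies of a $\beta$-regular variable $X$, either independent or drawn uniformly without replacement from a finite list. For $0<\varepsilon<1$, their mean $\bar X$ satisfies
 \begin{equation*}
  \Pbb\big(\bar X\notin(1-\varepsilon,1+2\varepsilon)\big)\le 2e^{-K\varepsilon^2/(2\beta)} .
 \end{equation*}
\end{lemma}

\beginproof
For all real $t$ we have $\Ebb(\prod_k e^{tX_k})\le(\Ebb (e^{tX}))^K$, with equality in the independent case. Without replacement, this is Maclaurin's inequality for the list of values of $e^{tX}$. (If two entries $y,y'$ vary with fixed sum, the left side is a nondecreasing affine function of $yy'$. It thus does not decrease when they move towards each other, and finitely many such moves make the list constant.)

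Letting $t\downarrow0$ in $1+t\,\Ebb(X^2)\le\Ebb(Xe^{tX})\le(1-\beta t)^{-1}$ gives $\Ebb(X^2)\le\beta$. Since $e^{-y}\le1-y+y^2/2$ and $e^y\le1+ye^y$ for $y\ge0$, we get, for $0\le t<1/\beta$,
\begin{equation*}
 \Ebb(e^{-tX})\le e^{-t+\beta t^2/2}\quad\text{and}\quad \Ebb(e^{tX})\le e^{t/(1-\beta t)} .
\end{equation*}
Markov's inequality and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ then yield
\begin{align*}
 \Pbb(\bar X\le1-\varepsilon)&\le e^{K(-t\varepsilon+\beta t^2/2)}=e^{-K\varepsilon^2/(2\beta)} &&\text{with } t=\varepsilon/\beta,\\
 \Pbb(\bar X\ge1+2\varepsilon)&\le e^{Kt(1+\varepsilon)-Kt(1+2\varepsilon)}=e^{-K\varepsilon^2/(2\beta)} &&\text{with } t=\varepsilon/(2\beta),
\end{align*}
and it remains to add the two bounds.
\endproof

\begin{proposition}\label{prop:one}
 Let $0<\varepsilon,\delta_0<1$, and assume that
 \begin{equation}\label{eq:K}
  K\ge\begin{cases}
   6\varepsilon^{-2}\ln(2/\delta_0) & \text{in case (a)},\\
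   8\varepsilon^{-2}\ln(4/\delta_0)\ln(8/\delta_0) & \text{in case (b)}.
  \end{cases}
 \end{equation}
 Then $\Pbb\big(\|BV\|_F^2\notin(1-\varepsilon,1+2\varepsilon)\big)\le\delta_0$ for every $B\in\Rbb^{n\times n}$ with $\|B\|_F=1$.
\end{proposition}

\beginproof
The quantity $\|BV\|_F^2$ is the mean of the variables $X_k=\|Bv_k\|^2$. Case (a) follows from the two lemmas with $\beta=3$.

In case (b), let $X=X_1$ and $\beta=4\ln(8/\delta_0)>4$. Given $D$, the $X_k$ are drawn without replacement from the list $(\|BDh_j\|^2)_{j\le s}$, and $\Ebb(X|D)=\|BD\|_F^2=1$. So $X$ is a probability density with respect to $\Pbb(\cdot|D)$. Lemma \ref{lem:moments} gives $\Ebb(Xe^{X/4})\le4$. By Markov's inequality, $\Ebb(Xe^{X/4}|D)\le8/\delta_0=e^{\beta/4}$ except for a set of $D$ of probability at most $\delta_0/2$. For $D$ outside this set and $0\le t<1/\beta$, Jensen's inequality for the density $X$ and the concave function $y\mapsto y^{4t}$ gives
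\begin{equation}\label{eq:jensen}
 \Ebb(Xe^{tX}|D)\le\big(\Ebb(Xe^{X/4}|D)\big)^{4t}\le e^{\beta t}\le(1-\beta t)^{-1}.
\end{equation}
Thus $X$ is $\beta$-regular given such a $D$, and Lemma \ref{lem:tails} bounds the conditional probability of failure by $2e^{-K\varepsilon^2/(2\beta)}\le\delta_0/2$.
\endproof

\subsection{Extension to a subspace using one random point}

\begin{lemma}\label{lem:ball}
 Let $T$ be a random self-adjoint operator on a Euclidean space of dimension $L\ge1$, and let $\eta>0$. If $\Pbb(|\langle Tx,x\rangle|\ge\eta\|x\|^2)\le\delta_0$ for every fixed $x\ne0$, then for all $r>\sqrt2$,
 \begin{equation*}
  \Pbb\big((1-2/r^2)\|T\|\ge\eta\big)\le(1+r)^L\delta_0 .
 \end{equation*}
\end{lemma}

\beginproof
Draw $x$ uniformly from the ball of center $0$ and radius $1+r$, independently of $T$, and let $E$ be the event $|\langle Tx,x\rangle|\ge\eta\|x\|^2$. Conditioning on $x$ gives $\Pbb(E)\le\delta_0$.

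Now fix $T$ such that $(1-2/r^2)\|T\|\ge\eta$, and let $u$ be an eigenvector of length $r$ whose eigenvalue has modulus $\|T\|$. By comparison of volumes, $\|x-u\|\le1$ has probability $(1+r)^{-L}$. In that case the angle $\theta$ between $x$ and $u$ satisfies $\sin\theta\le1/r$. Since $T$ preserves $u^\perp$,
\begin{equation*}
 |\langle Tx,x\rangle|\ge(\cos^2\theta-\sin^2\theta)\|T\|\,\|x\|^2\ge(1-2/r^2)\|T\|\,\|x\|^2\ge\eta\|x\|^2 .
\end{equation*}
Hence $\Pbb(E)\ge(1+r)^{-L}\,\Pbb\big((1-2/r^2)\|T\|\ge\eta\big)$.
\endproof

\subsection{Control of the projection error}

\begin{proposition}\label{prop:main}
 Let $\xi\in\Xi$, $0<\varepsilon,\delta_0<1$ and $\kappa=\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. Under condition \eqref{eq:K}, with probability at least $1-(1+2\kappa)^{m+1}\delta_0$, every solution of \eqref{eq:sketched} satisfies \eqref{eq:quasi}.
\end{proposition}

\beginproof
Write $A=A(\xi)$. On the space $\mathrm{span}(I)+Y_mA$, of dimension at most $m+1$, define the self-adjoint operator $T$ by
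\begin{equation*}
 \langle TB,B'\rangle_F=\langle B,B'\rangle_F-(1+\varepsilon)^{-1}\langle BV,B'V\rangle_F ,
\end{equation*}
and let $\eta=2\varepsilon/(1+\varepsilon)=1-\kappa^{-2}$. If $\|B\|_F=1$ and $\|BV\|_F^2\in(1-\varepsilon,1+2\varepsilon)$, then $|\langle TB,B\rangle_F|<\eta$. By Proposition \ref{prop:one}, we can apply Lemma \ref{lem:ball}. For $r=2\kappa$ we have $1-2/r^2=1-\kappa^{-2}/2\ge\sqrt\eta$, so that $\|T\|\le\sqrt\eta$ with the announced probability.

Assume that this holds. Let $P\in Y_m$, $B=I-P_m(\xi)A$ and $Z=(P-P_m(\xi))A$. The normal equations of \eqref{eq:sketched} give $\langle BV,ZV\rangle_F=0$, whence
$\langle B,Z\rangle_F=\langle TB,Z\rangle_F\le\sqrt\eta\,\|B\|_F\|Z\|_F$. Therefore
\begin{equation*}
 \|I-PA\|_F^2=\|B-Z\|_F^2\ge\|B\|_F^2-2\sqrt\eta\,\|B\|_F\|Z\|_F+\|Z\|_F^2\ge(1-\eta)\|B\|_F^2 .
\end{equation*}
Since $1-\eta=\kappa^{-2}$, this is \eqref{eq:quasi}.
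\endproof

The original theorem follows by comparing the constants.

\begin{corollary}[Zahm and Nouy]\label{cor:ZN}
 Let $\xi\in\Xi$, $\delta>0$, $0<\varepsilon\le1$ and $C>1$, with $\varepsilon'=\varepsilon(C+1)/(C-1)<1$. Set $N=(9C/\varepsilon)^{m+1}$ and assume that
 \begin{equation*}
  K\ge\begin{cases}
   6\varepsilon^{-2}\ln(2nN/\delta) & \text{in case (a)},\\
   2(\varepsilon^2-\varepsilon^3/3)^{-1}\ln(4N/\delta)\big(1+\sqrt{8\ln(4nN/\delta)}\big)^2 & \text{in case (b)}.
  \end{cases}
 \end{equation*}
 Then, with probability greater than $1-\delta$,
 \begin{equation*}
  \|I-P_m(\xi)A(\xi)\|_F\le\sqrt{\frac{1+\varepsilon'}{1-\varepsilon'}}\,\min_{P\in Y_m}\|I-PA(\xi)\|_F .
 \end{equation*}
\end{corollary}

\beginproof
We may assume $\delta\le1$. Condition \eqref{eq:K} holds with $\delta_0=\delta/N$. This is clear in case (a), and in case (b) it follows from $K\ge16\varepsilon^{-2}\ln^2(4/\delta_0)$ and $2\ln(4/\delta_0)\ge\ln(8/\delta_0)$. As $\varepsilon<\varepsilon'<1$, Proposition \ref{prop:main} applies with a constant $\kappa$ smaller than the one required. Finally, $\varepsilon'<1$ means $\kappa^2<C$, so that $1+2\kappa<3C$ and $(1+2\kappa)^{m+1}\delta_0<\delta$.
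\endproof

\section{Comments and relation to earlier proofs}\label{sec:comments}

Nothing in this section is needed for the proof above.

\subsection{Comparison of the arguments}

Several ingredients are standard. The comparison with Gaussian moments, and the use of the second moment of $X$ for the lower tail, are those of \cite{Ach}. The passage from vectors to matrices by convexity is the idea of \cite{RA}. The comparison of sampling with and without replacement is a special case of \cite[Theorem 4]{Hoe}. Normal equations have been used in the analysis of sketched least squares at least since \cite{Sar}, and our last step resembles the Petrov-Galerkin estimate of \cite[Section 3.1]{ZN}. The simplification comes from two other steps, which we have not seen elsewhere in this form.

The first is \eqref{eq:jensen}. The proofs in \cite{Tropp,BG,ZN} control the largest of the $s$ numbers $\|BDh_j\|^2$ before sampling them. Here we only control one weighted average of these numbers, for which Markov's inequality is enough. This removes the concentration theorem on the cube, the union bound over $j$ and the dependence on $n$. It also removes the need for a second tail inequality, since Lemma \ref{lem:tails} serves both distributions.

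The second is Lemma \ref{lem:ball}. A net argument \cite{Ver} constructs a maximal separated set, counts it by a ratio of volumes, takes a union bound, and extends the estimate from the net to the sphere. The lemma uses the ratio of volumes directly as a probability. The closest argument we know is that of Zhivotovskiy \cite[Proposition 2]{Zhi}, who uses the same nested balls, together with the variational formula for relative entropy and the exponential moments of an independent sum. Lemma \ref{lem:ball} only asks for a tail bound at each point, so it applies unchanged to the dependent columns of a P-SRHT. With $\langle TB,B\rangle_F=\|BV\|_F^2-\|B\|_F^2$, $\eta=\varepsilon$ and $r=\sqrt{C+1}$, it also gives the subspace concentration result \cite[Proposition 2.4]{ZN}, with $(1+\sqrt{C+1})^L$ in place of $(9C/\varepsilon)^L$.

\begin{remark}
 The asymmetric interval in Proposition \ref{prop:one} is what allows all $\varepsilon<1$. The proof in \cite{ZN} uses the interval $(1-\varepsilon,1+\varepsilon)$ for Rademacher matrices with $K\ge6\varepsilon^{-2}\ln(2n/\delta)$. The underlying exponent $\varepsilon^2/4-\varepsilon^3/6$ of \cite{Ach} is at least $\varepsilon^2/6$ only when $\varepsilon\le1/2$. Here the normal equations absorb the looser upper bound $1+2\varepsilon$, and no such restriction appears.
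\end{remark}

\begin{remark}
 Proposition \ref{prop:main} remains true if both minimizations are restricted to a nonempty closed convex subset of $Y_m$, such as the cone of nonnegative combinations used in \cite[Section 2.3]{ZN}. The optimality condition becomes $\langle BV,ZV\rangle_F\le0$, which still gives $\langle B,Z\rangle_F\le\langle TB,Z\rangle_F$.
\end{remark}

\subsection{Comparison of the sample sizes}

To obtain \eqref{eq:quasi} with probability $1-\delta$, it suffices to take $\varepsilon=(\kappa^2-1)/(\kappa^2+1)$ and $\delta_0=\delta(1+2\kappa)^{-m-1}$ in \eqref{eq:K}. Table \ref{tab:K} gives the result for one of the settings tabulated in \cite{ZN}.

\begin{table}[ht]
 \centering
 \begin{tabular}{|l|c|c|}\hline
  & Rescaled Rademacher & P-SRHT \\\hline
  \cite[Table 1]{ZN}, $n=10^6$ & 599 & 164\,750 \\\hline
  Proposition \ref{prop:main} & 257 & 14\,779 \\\hline
 \end{tabular}
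 \caption{Sufficient values of $K$ for $\kappa=10$, $\delta=10^{-3}$ and $m=10$.}
 \label{tab:K}
\end{table}

These bounds are not claimed to be the best available. As in \cite{ZN}, the one for the P-SRHT is quadratic in $m$. Matrix concentration inequalities lead to a better dependence on $m$, and also to bounds independent of $n$, at the price of a longer argument \cite{Tropp,CNW,BNP}.

\section{Conclusion}

We have derived the quasi-optimality theorem of Zahm and Nouy from a scalar Chernoff bound, an application of Jensen's inequality and a ratio of two volumes. In the Hadamard case, we only used that the $h_j$ are sign vectors with $\sum_jh_jh_j^T=sI$. The result therefore holds for any family with these two properties, and for any space $Y_m$ of matrices of dimension at most $m$.

\begin{thebibliography}{99}
\small

\bibitem{Ach} D.~Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. \emph{J. Comput. System Sci.}, 66:671--687, 2003.

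\bibitem{AC} N.~Ailon and B.~Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39:302--322, 2009.

\bibitem{AT} H.~Avron and S.~Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. \emph{J. ACM}, 58(2), Article 8, 2011.

\bibitem{BN} O.~Balabanov and A.~Nouy. Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation. \emph{Adv. Comput. Math.}, 45, 2019. arXiv:1803.02602.

\bibitem{BNP} O.~Balabanov, A.~Nouy and A.~Pasco. Random sketching of operators with application to learning preconditioners. arXiv:2104.12177.

\bibitem{BG} C.~Boutsidis and A.~Gittens. Improved matrix algorithms via the subsampled randomized Hadamard transform. \emph{SIAM J. Matrix Anal. Appl.}, 34:1301--1340, 2013.

\bibitem{CNW} M.~B. Cohen, J.~Nelson and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{Proc. ICALP}, 2016. arXiv:1507.02268.

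\bibitem{Dixon} J.~D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20:812--814, 1983.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Oli} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166:1175--1194, 2016.

\bibitem{RA} F.~Roosta-Khorasani and U.~Ascher. Improved bounds on sample size for implicit matrix trace estimators. \emph{Found. Comput. Math.}, 15:1187--1212, 2015. arXiv:1308.2475.

\bibitem{Sar} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{Proc. FOCS}, pages 143--152, 2006.

\bibitem{Tropp} J.~A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 3:115--126, 2011. arXiv:1011.1595.

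\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem{ZN} O.~Zahm and A.~Nouy. Interpolation of inverse operators for preconditioning parameter-dependent equations. \emph{SIAM J. Sci. Comput.}, 38(2), 2016. arXiv:1504.07903.

\bibitem{Zhi} N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electron. J. Probab.}, 29, 2024. arXiv:2108.08198.

\end{thebibliography}

\end{document}
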